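# On the Complexity of Certifying Approximate Opacity from Abstractions of Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Opacity of a stochastic control system is often studied through a finite abstraction that matches each transition up to a probability $\delta$. We ask how hard it is to extract the best opacity guarantee that such an abstraction supports. We consider approximate initial-state opacity over a finite horizon $n$, given in unary. For a fixed finite set of output values, the problem is in PSPACE if $\varepsilon$-closeness is transitive on that set. Otherwise it is coNEXP-complete, even for Markov chains and with any constant additive error below one. We then let the verifier enlarge the intruder's precision parameter $\varepsilon$. For fixed output dimension and fixed positive error, an enlargement by a factor $O(n)$ brings the problem into PSPACE. With a factor $n^{1-a}$, for any fixed $a\in(0,1)$, it remains coNEXP-complete, even for scalar outputs. The same dichotomy and threshold hold for the worst-case opacity of a finite Markov decision process under control policies known to the intruder.

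## I. Introduction

A system is opaque if an observer of its outputs cannot be sure that its behavior is secret; see [3] for a recent survey. For physical outputs, *approximate opacity* [2] treats two output trajectories as indistinguishable when they stay within a distance $\varepsilon$. Liu, Yin, Dimarogonas and Zamani [1] extended this notion to general Markov decision processes (gMDPs). They require that, with probability at least $\lambda$, the actual trajectory has an $\varepsilon$-close non-secret trajectory, which we call a *witness*. They analyze finite gMDPs with an estimator of exponential size, and they connect a gMDP to a finite abstraction by a simulation relation that may fail with probability $\delta$ at each step.

The actual trajectory is weighted by its probability, whereas a witness only has to exist. An error of probability $\delta$ can therefore destroy a witness on which most trajectories depend. For this reason the transfer bound in [1, Theorem 5.5] does not hold as stated (Example 3.2). The abstraction nevertheless supports a best guarantee, namely the worst opacity level among all systems related to it. We call this its *certified level*. Can it be computed with the resources that an estimator needs? If not, how much of the precision $\varepsilon$ must be given up?

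**Our contribution.** We first express the certified level as a finite optimization problem. We then prove two main results for initial-state opacity with a unary horizon $n$. In both, the verifier is asked about precision $\varepsilon$ and may answer about a coarser precision $\varepsilon'\ge\varepsilon$.

- Fix a finite set of output values. If some chain of $\varepsilon$-close values joins two values more than $\varepsilon'$ apart, certification is coNEXP-complete. Otherwise it is in PSPACE (Theorem 5.3).
- For outputs in $\mathbb R^q$ and an additive error $\beta\in(0,1)$ in probability, the ratio $\varepsilon'/\varepsilon=\lceil 2q(n+1)/\beta\rceil$ suffices for a PSPACE algorithm. For every fixed $a\in(0,1)$, the ratio $n^{1-a}$ leaves the problem coNEXP-complete (Theorem 5.4).

Thus, unless EXP = NEXP, the precision loss of the best exponential-time method has exponent exactly one in the horizon, for fixed $q$ and $\beta$. The lower bounds use no control inputs.

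**Related works.** The closest results concern exact observations. Bérard, Kouchnarenko, Mullins and Sassolas [5] compute the worst-case disclosure of interval Markov chains whose edges cannot be removed. They observe that removing an edge can change disclosure from zero to one, which is the mechanism behind Example 3.2. Bérard, Haddad and Lefaucheux [6] optimize disclosure over the strategies of a Markov decision process and obtain PSPACE-completeness for fixed horizons. In both works indistinguishability is an equivalence relation, so our hard case does not arise. Cui et al. [7] give sufficient barrier conditions for probabilistic approximate opacity of a known system. Asking what holds in every system represented by an abstraction is the idea behind generalized model checking [8].

Several ingredients of our proofs are classical. Separating the information of cooperating players leads to NEXP-hardness [9]–[11]. We use the probabilistically checkable proofs of Ben-Sasson and Viola [12], polynomial self-correction [13], the clause-versus-variable test [14], and random linear hashing. Our chain of small output changes resembles the indistinguishability chains for coordinated attack [15]. The algorithm combines shifted grids and random partitions [16], [17] with dynamic programming over common information [18].

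**Organization.** Section II recalls the model. Section III defines and characterizes the certified level. Section IV gives the algorithm, and Section V gives the lower bounds and the main theorems. Section VI works out a small case, and Section VII discusses limitations. The longer proofs are in the Appendix.

## II. Preliminaries

**Notation.** We write $[i;j]$ for an integer interval, $\|\cdot\|$ for the infinity norm, and $\mathbb F_P$ for the field with $P$ elements. EXP and NEXP denote deterministic and nondeterministic time $2^{\mathrm{poly}}$.

### A. General Markov Decision Processes

A gMDP $\Sigma=(X,X_0,X_S,U,T,Y,h)$ has Borel state and input spaces $X$ and $U$, initial states $X_0$, secret states $X_S$, a stochastic kernel $T(\cdot\mid x,u)$, and a measurable output map $h:X\to Y$. We take $Y=\mathbb R^q$ throughout. The gMDP is *finite* if $X$ and $U$ are finite.

A *trajectory* is a sequence $(x_0,\dots,x_k)$ with $x_0\in X_0$ in which each $x_{i+1}$ is a possible successor of $x_i$ under some input. In a finite gMDP, the possible successors are those of positive probability. In general one may take the support of the kernel or, as in [1], the values of a noise-driven transition map. We use only that a successor is almost surely a possible one.

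**Definition 2.1** ([1]). A trajectory $(x_0,\dots,x_n)$ is *$\varepsilon$-secure* if some trajectory $(x'_0,\dots,x'_n)$ with $x'_0\in X_0\setminus X_S$ satisfies $\max_i\|h(x_i)-h(x'_i)\|\le\varepsilon$. Let
$$\lambda_n(\Sigma,\varepsilon)=\inf_{x_0\in X_0,\ \nu\in U^n}\mathbb P_{x_0}^{\nu}(\text{the trajectory is }\varepsilon\text{-secure}).$$
The system is *$(\varepsilon,\lambda)$-approximate initial-state opaque* over horizon $n$ if $\lambda_n(\Sigma,\varepsilon)\ge\lambda$.

If this event is not measurable, inner probability is meant. Only secret initial states matter, since any other trajectory is its own witness.

### B. Stochastic Simulation Relations

Let $R\subseteq X\times\hat X$ be Borel. Following [4], two probability measures on $X$ and $\hat X$ are *$\delta$-lifted* if they have a coupling that gives $R$ mass at least $1-\delta$.

**Definition 2.2** ([1, Definition 5.2]). We write $\hat\Sigma\preceq^\eta_\delta\Sigma$ if some such $R$ has the following properties.

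1. Each state of $X_0\cap X_S$ is related to a state of $\hat X_0\cap\hat X_S$. Each state of $\hat X_0\setminus\hat X_S$ is related to a state of $X_0\setminus X_S$.
2. If $(x,s)\in R$, then $\|h(x)-\hat h(s)\|\le\eta$.
3. If $(x,s)\in R$, then for each $\hat u$ there is a $u$, and for each $u$ there is a $\hat u$, such that $T(\cdot\mid x,u)$ and $\hat T(\cdot\mid s,\hat u)$ are $\delta$-lifted. The couplings are given by Borel kernels.

Our $\eta$ is the parameter $\epsilon$ of [1].

## III. Opacity Certified by a Finite Abstraction

Fix $\delta\in[0,1)$, a horizon $n\ge1$, and a finite gMDP $\hat\Sigma$ that has a secret initial state.

**Definition 3.1 (Certified level).** The level certified by $\hat\Sigma$ at precision $\varepsilon$ is
$$\Lambda^\eta(\varepsilon)=\inf\{\lambda_n(\Sigma,\varepsilon):\hat\Sigma\preceq^\eta_\delta\Sigma\}.$$

This is the strongest conclusion available to a method that knows only the abstraction and the parameters of the relation.

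**Example 3.2.** Let $n=2$ and $\delta=0.01$, and let $\hat\Sigma$ be the following Markov chain.

| State | Output | Successors (probabilities) |
|---|---|---|
| $A$ (initial, secret) | 0 | $B_0$ $(1/2)$, $B_2$ $(1/2)$ |
| $C$ (initial, non-secret) | 0 | $D$ $(1)$ |
| $D$ | 1 | $B_0$ $(\delta)$, $B_2$ $(\delta)$, $B_5$ $(1-2\delta)$ |
| $B_i$, $i\in\{0,2,5\}$ | $i$ | $B_i$ $(1)$ |

The witnesses $CDB_0$ and $CDB_2$ show that $\hat\Sigma$ is $(1,1)$-opaque. Obtain $\Sigma$ by moving the mass of $D\to B_2$ to $D\to B_0$. The identity relation gives $\hat\Sigma\preceq^0_\delta\Sigma$, yet $\lambda_2(\Sigma,\varepsilon)=1/2$ for all $\varepsilon\in[1,2)$. The bound in [1, Theorem 5.5] would give $(1-\delta)^4>0.96$. Its proof applies the coupling estimate to one prescribed witness, although that estimate holds only on average over trajectories.

We next describe everything that a related system can do to lower its opacity. A *history* of length $k\le n$ is a sequence $w=(s_0,\dots,s_k)\in\hat X^{k+1}$.

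**Definition 3.3 (Prunings and steerings).** A *pruning* is a prefix-closed set $\mathcal D$ of histories whose members of length zero are exactly the non-secret initial states, and in which each $w=(s_0,\dots,s_k)\in\mathcal D$ with $k<n$ satisfies
$$\hat T(\{s':ws'\in\mathcal D\}\mid s_k,\hat u)\ge1-\delta\quad\text{for all }\hat u\in\hat U.\tag{1}$$
A history of length $n$ is *$\varepsilon$-covered* by $\mathcal D$ if its outputs are within $\varepsilon$, at all times, of those of some member of $\mathcal D$ of length $n$. Put
$$\mathcal M(s)=\bigcup_{\hat u\in\hat U}\Big\{m\in\mathbb R^{\hat X}:\ 0\le m\le\hat T(\cdot\mid s,\hat u),\ \sum_{s'}m(s')=1-\delta\Big\}.$$
A *steering* $m$ consists of a secret initial state $s_0$ and a vector $m_w\in\mathcal M(s_k)$ for each history $w=(s_0,\dots,s_k)$ with $k<n$. It gives the history $(s_0,\dots,s_n)$ the *weight* $\prod_{k<n}m_{(s_0,\dots,s_k)}(s_{k+1})$.

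A pruning records which witnesses survive. A steering records the inputs along the actual trajectory and the mass that stays in the relation. Define
$$V(\varepsilon)=\min_{\mathcal D,\,m}\ \big(\text{total weight of the histories that are }\varepsilon\text{-covered by }\mathcal D\big).\tag{2}$$

**Theorem 3.4.** *For all $\varepsilon,\eta\ge0$,*
$$\Lambda^\eta(\varepsilon)\le V(\varepsilon)\le\Lambda^\eta(\varepsilon+2\eta).$$
*In particular $\Lambda^0=V$. Moreover, the infimum defining $\Lambda^0(\varepsilon)$ is attained by a finite gMDP.*

See the Appendix for the proof. From now on we work with $V$, which is nondecreasing in $\varepsilon$.

**Definition 3.5 (Certification problem).** Let $0\le\varepsilon\le\varepsilon'$ and $\beta\in[0,1)$. An instance of $\mathrm{Cert}(\varepsilon,\varepsilon',\beta)$ consists of an explicitly listed finite gMDP $\hat\Sigma$ with rational data, rationals $\delta$ and $\lambda$, and $n$ in unary. It must be accepted if $V(\varepsilon)\ge\lambda$ and rejected if $V(\varepsilon')<\lambda-\beta$. Otherwise either answer is allowed.

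By Theorem 3.4, acceptance proves that every $\Sigma$ with $\hat\Sigma\preceq^\eta_\delta\Sigma$ is $(\varepsilon'+2\eta,\lambda-\beta)$-opaque. The exact problem is the case $\varepsilon'=\varepsilon$, $\beta=0$. We say that Cert belongs to a complexity class if some language in that class gives all the required answers. Hardness refers to polynomial-time many-one reductions.

## IV. Verification of Certified Opacity

### A. Exact Verification

For a fixed pruning, the minimum over steerings follows by backward induction:
$$J_n(w)=\mathbf 1[w\text{ is }\varepsilon\text{-covered}],\qquad J_k(w)=\min_{m\in\mathcal M(s_k)}\sum_{s'}m(s')J_{k+1}(ws').\tag{3}$$

**Proposition 4.1.** *Deciding whether $V(\varepsilon)\ge\lambda$ is in coNEXP. Hence so is every version of* Cert.

*Proof.* To show that $V(\varepsilon)<\lambda$, guess a pruning, which has at most exponential size. Check (1), evaluate (3), and find a secret initial state with $J_0(s_0)<\lambda$. ∎

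### B. Verification by Output Partitions

Call a partition $\mathcal P$ of $\hat X$ *admissible* if any two states in one cell have outputs within $\varepsilon'$. A state is *exposed* if its output is within $\varepsilon$ of the output of a state in another cell. The *cell word* of a history is the sequence of cells that it visits.

Let $F(\mathcal P)$ be the minimum, over prunings $\mathcal D$ and steerings, of the weight of those histories of length $n$ that visit an exposed state or have the same cell word as a member of $\mathcal D$. Let $F^*$ be the minimum of $F(\mathcal P)$ over admissible partitions.

**Lemma 4.2.** *The number $F^*$ can be computed in polynomial space.*

The proof is in the Appendix. It uses the fact that all histories with one cell word can be pruned together.

**Lemma 4.3.** *Suppose that some random admissible partition exposes each state with probability at most $\theta$. Then*
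$$V(\varepsilon)\le F^*\le V(\varepsilon')+(n+1)\theta .$$

*Proof.* An $\varepsilon$-covered history that visits no exposed state has the same cell word as the history covering it. Hence $V(\varepsilon)\le F(\mathcal P)$ for every $\mathcal P$.

For the other inequality, fix a pruning and a steering that attain $V(\varepsilon')$, and then draw the partition. A history with the same cell word as a member of $\mathcal D$ is $\varepsilon'$-covered. Each history visits an exposed state with probability at most $(n+1)\theta$, and the total weight is at most one. Thus $\mathbb E\,F(\mathcal P)\le V(\varepsilon')+(n+1)\theta$. ∎

**Theorem 4.4.** $\mathrm{Cert}(\varepsilon,\varepsilon',\beta)$ *can be solved in polynomial space in each of the following cases.*

1. *Each connected component of the $\varepsilon$-closeness graph on $\hat h(\hat X)$ has diameter at most $\varepsilon'$ in the norm. Here $\beta=0$ is allowed.*
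2. *$\beta>0$ and $\varepsilon'\ge\lceil2q(n+1)/\beta\rceil\,\varepsilon$.*

*Proof.* Accept if and only if $F^*\ge\lambda$. By the two lemmas, it suffices to achieve $(n+1)\theta\le\beta$. In case 1, grouping states by component gives $\theta=0$. This also covers $\varepsilon=0$.

In case 2 with $\varepsilon>0$, put $K=\lceil2q(n+1)/\beta\rceil$ and $z_i(s)=\lfloor\hat h_i(s)/\varepsilon\rfloor$. Draw $j$ uniformly from $[0;K-1]$, and group the states by the vector $(\lfloor(z_i(s)-j)/K\rfloor)_{i\le q}$. Outputs in one cell are within $K\varepsilon\le\varepsilon'$. For $\varepsilon$-close states, each $z_i$ differs by at most one. So $s$ is exposed only if $z_i(s)-j\equiv0$ or $-1\pmod K$ for some $i$. This gives $\theta\le2q/K$. ∎

## V. Hardness of Certification

### A. Hiding Information from a Witness

We reduce from a gap version of the dependency-quantified Boolean formulas of [9].

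A *dependency formula* $\varphi$ is a conjunction of $c$ clauses over *universal* variables $x_1,\dots,x_L$ and *existential* variables $\rho$. Each existential variable comes with a set $H_\rho\subseteq[1;L]$. Every clause contains between one and three existential variables and contains no variable twice. A *solution candidate* $f$ assigns to each $\rho$ a Boolean function $f_\rho(x)$ that depends only on the coordinates in $H_\rho$.

We call $\varphi$ *true* if some candidate satisfies it for all $x\in\{0,1\}^L$. We call it *robustly false* if every candidate falsifies it for at least a fraction $1/(4c)$ of the points $x$.

**Lemma 5.1.** *Every language in NEXP has a polynomial-time reduction that maps members to true dependency formulas and non-members to robustly false ones.*

An *$(\varepsilon,\varepsilon')$-bridge* is a sequence $y_0,\dots,y_K\in\mathbb Q^q$ with $\|y_i-y_{i-1}\|\le\varepsilon$ for all $i$ and $\|y_K-y_0\|>\varepsilon'$. Necessarily $K\ge2$.

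**Proposition 5.2.** *Fix an integer $b\ge2$. From a dependency formula $\varphi$ and an $(\varepsilon,\varepsilon')$-bridge $y_0,\dots,y_K$, one can construct in polynomial time a single-input finite gMDP with outputs in the bridge, a number $\delta>0$, and a horizon $n\le\mathrm{poly}(|\varphi|)\,K\log_2K$ such that*

- *if $\varphi$ is true, then $V(\varepsilon')\le1/b$;*
- *if $\varphi$ is robustly false, then $V(\varepsilon)\ge1-1/b$.*

Both statements are proved in the Appendix. The idea of the second is as follows. The secret trajectory displays a random point $x$, and a witness follows it. By removing rare transitions, the pruning makes the witness adopt a value for $f_\rho(x)$.

This value must not depend on the coordinates outside $H_\rho$. We therefore display those coordinates with a random amplitude $t\in[1;K]$. A witness may follow at amplitude $t$ or $t-1$, and at amplitude zero it records nothing about them. A forbidden dependence makes two witnesses disagree for some $t$. About $K$ rounds, times a polynomial in $|\varphi|$, produce many disagreements. A hash then turns these disagreements into a surviving witness.

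### B. Dichotomy and Precision Threshold

**Theorem 5.3 (Dichotomy).** *Fix a finite set $Y_0\subset\mathbb Q^q$ and rationals $0\le\varepsilon\le\varepsilon'$ and $\beta\in[0,1)$. Consider $\mathrm{Cert}(\varepsilon,\varepsilon',\beta)$ for abstractions with outputs in $Y_0$.*

1. *If $Y_0$ contains no $(\varepsilon,\varepsilon')$-bridge, the problem is in PSPACE.*
2. *Otherwise it is coNEXP-complete, even for single-input abstractions.*

*Proof.* Part 1 is case 1 of Theorem 4.4. In part 2, membership is Proposition 4.1. For hardness, choose $b$ with $\beta<1-2/b$, set $\lambda=1-1/b$, and compose Lemma 5.1 with Proposition 5.2. Non-members of the NEXP language must be accepted, and members must be rejected. ∎

When $\varepsilon'=\varepsilon$, a bridge exists exactly when $\varepsilon$-closeness is not transitive on $Y_0$. Hardness therefore begins with $Y_0=\{0,1,2\}$ and $\varepsilon=1$.

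**Theorem 5.4 (Linear threshold).** *Fix a rational $\beta\in(0,1)$, and let the output values be part of the instance.*

1. *With $\varepsilon'=\lceil2q(n+1)/\beta\rceil\varepsilon$, the problem $\mathrm{Cert}(\varepsilon,\varepsilon',\beta)$ is in PSPACE.*
2. *For every fixed $a\in(0,1)$, the problem $\mathrm{Cert}(1,n^{1-a},\beta)$ is coNEXP-complete, even for single-input abstractions with scalar integer outputs.*

*Proof.* Part 1 is case 2 of Theorem 4.4, and membership in part 2 is Proposition 4.1. For hardness, choose $b$ and $\lambda$ as above. Apply Proposition 5.2 to the $(1,K-1)$-bridge $y_i=i$. It gives $n\le NK\log_2K$, where the integer $N\ge2$ is polynomial in $|\varphi|$ and independent of $K$.

Take $K=N^e$, where $e$ is a constant positive integer with $e<2^{ae-2}$. Then $K$ is polynomial in $|\varphi|$, and
$$n^{1-a}\le(N\log_2K)K^{1-a}\le eN^2K^{1-a}<K .$$
The outputs are integers, so $V(n^{1-a})\le V(K-1)$. The two cases of Proposition 5.2 complete the reduction. ∎

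**Remark 5.5.** In the hard cases, no exponential-time algorithm solves Cert unless EXP = NEXP. This includes value iteration on any estimator that can be built in exponential time. Unless NEXP = coNEXP, there is also no sound and complete family of certificates for Cert that have exponential size and can be checked in exponential time.

### C. Policies Known to the Intruder

The same phenomenon occurs without model error. Let a finite gMDP be run under a possibly randomized policy that sees the state history. If the intruder knows the policy, a witness must have positive probability in the closed loop. Let $W(\varepsilon)$ be the infimum of the closed-loop opacity level over all such policies.

**Corollary 5.6.** *Theorems 5.3 and 5.4 remain true with $W$ in place of $V$, and with seven inputs in place of one in the hardness statements.*

The proof closes the Appendix.

## VI. Case Study

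We compute the certified level in Example 3.2 at $\varepsilon=1$. By (1), a pruning keeps at least one of $CDB_0$ and $CDB_2$, and it may omit either. The best choice leaves exactly one of the two secret trajectories covered. A steering can reduce the weight of that trajectory to $(1/2-\delta)(1-\delta)$ and no further. Hence
$$V(1)=(1/2-\delta)(1-\delta)=0.4851 .$$
Every $\Sigma$ with $\hat\Sigma\preceq^\eta_{0.01}\Sigma$ is therefore $(1+2\eta,\,0.4851)$-opaque over two steps. For $\eta=0$ this value is optimal.

Two natural shortcuts both return zero. One discards all witness transitions of probability at most $\delta$. The other runs value iteration on the estimator of [1] and chooses the worst perturbation separately in each estimator state. It removes $D\to B_0$ when the actual state is $B_0$, and $D\to B_2$ when it is $B_2$. No related system can do both, because the single history $CD$ is close to both actual histories. The reduction of Section V exploits constraints of this kind.

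## VII. Conclusion and Discussions

For approximate initial-state opacity, the difficulty of certification is governed by chains of indistinguishable outputs. On a fixed finite output set, a bridge makes the problem coNEXP-complete, and without one the problem is in PSPACE. For general outputs of fixed dimension and a fixed positive error, a precision loss linear in the horizon restores polynomial space. No smaller power of the horizon permits even exponential time, unless EXP = NEXP.

The lower bounds are worst-case statements about finite abstractions. We do not claim that the hard instances arise as grid abstractions of incrementally stable systems, and further knowledge of the concrete system may give better guarantees. We have not treated current-state opacity, and we have not closed the gap between precision losses $n^{1-o(1)}$ and $O(n)$.

## Appendix

### Proof of Theorem 3.4

*The bound $V(\varepsilon)\le\Lambda^\eta(\varepsilon+2\eta)$.* Let $\hat\Sigma\preceq^\eta_\delta\Sigma$ via $R$. Let $\mathcal D$ consist of the histories $(s_0,\dots,s_k)$ with $s_0\in\hat X_0\setminus\hat X_S$ for which some trajectory $(x'_0,\dots,x'_k)$ of $\Sigma$ has $x'_0\notin X_S$ and $(x'_i,s_i)\in R$ for all $i$. This set is prefix-closed. By condition 1 it contains every non-secret initial state.

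To check (1), take $w\in\mathcal D$, a matching trajectory, and an input $\hat u$. Condition 3 provides an input $u$ and a coupling $\mathbb L$. Put $m(s')=\mathbb L(R\cap(X\times\{s'\}))$. Then
$$m\le\hat T(\cdot\mid s_k,\hat u),\qquad\sum_{s'}m(s')\ge1-\delta.\tag{4}$$
If $m(s')>0$, the set of states related to $s'$ has positive probability under $T(\cdot\mid x'_k,u)$. It therefore contains a possible successor, so $ws'\in\mathcal D$. Thus $\mathcal D$ is a pruning.

Now fix $x_0\in X_0\cap X_S$, an input sequence $\nu$, and a secret initial state $s_0$ related to $x_0$. Generate pairs $(x_k,s_k)$ with the couplings that condition 3 supplies for the inputs $\nu(k)$, as long as the pairs remain in $R$. Afterwards continue $x_k$ alone. The process $(x_k)$ has law $\mathbb P^\nu_{x_0}$.

Let $G_k$ be the event that all pairs up to time $k$ lie in $R$. On $G_k$, the conditional probabilities of the events $G_{k+1}\cap\{s_{k+1}=s'\}$ satisfy (4) for some $\hat u$. They therefore dominate a vector of $\mathcal M(s_k)$. By (3), the expectation of $\mathbf 1_{G_k}J_k(s_0,\dots,s_k)$ is nondecreasing in $k$. Hence
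$$\mathbb P\big(G_n\text{ holds and }(s_0,\dots,s_n)\text{ is }\varepsilon\text{-covered}\big)\ge J_0(s_0)\ge V(\varepsilon).$$
On this event, two applications of condition 2 show that $(x_0,\dots,x_n)$ is $(\varepsilon+2\eta)$-secure.

*The bound $\Lambda^\eta(\varepsilon)\le V(\varepsilon)$.* Let $\mathcal D$ and $m$ attain (2), with $m$ starting at $s_0$. We build a finite gMDP $\Sigma$ with input set $\hat U$. Its states are the members of $\mathcal D$, the histories starting at $s_0$, a copy of $\hat X$, and an absorbing state $\bot$. The histories of length zero among them are initial, and only $(s_0)$ is secret.

Relate each history to its last state and each copied state to its original, and give related states equal outputs. Give $\bot$ an output farther than $\varepsilon$ from all others. Fix an input $u^\circ$, and define the transitions as follows.

- From $w\in\mathcal D$ of length $k<n$, input $\hat u$ leads to $ws'$, where $s'$ has law $\hat T(\cdot\mid s_k,\hat u)$ conditioned on $ws'\in\mathcal D$.
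- Let $w$ start at $s_0$ and have length $k<n$, and let $\hat u_w$ be an input with $m_w\le\hat T(\cdot\mid s_k,\hat u_w)$. Input $u^\circ$ leads to $ws'$ with probability $m_w(s')$ and to $\bot$ with probability $\delta$. The other inputs are matched bijectively with $\hat U\setminus\{\hat u_w\}$ and extend $w$ according to $\hat T$.
- Histories of length $n$ and copied states move into the copy according to $\hat T$.

Then $\hat\Sigma\preceq^0_\delta\Sigma$, and so $\hat\Sigma\preceq^\eta_\delta\Sigma$ for all $\eta$. Non-secret trajectories remain in $\mathcal D$ up to time $n$. Under the constant input $u^\circ$, the secret trajectory reaches each history of length $n$ with probability equal to its weight, and otherwise it reaches $\bot$. It is secure only if it ends in an $\varepsilon$-covered history. Thus $\lambda_n(\Sigma,\varepsilon)\le V(\varepsilon)$, with equality by the first part. ∎

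### Proof of Lemma 4.2

Partitions and secret initial states can be enumerated in polynomial space, so fix $\mathcal P$ and $s_0$. We write $O$ for a cell and $z$ for a cell word.

*Prunings.* Call $N\subseteq\hat X$ *feasible for* $Q\subseteq\hat X$ if $\hat T(N\mid s,\hat u)\ge1-\delta$ for all $s\in Q$ and all $\hat u$. Consider families $(N_z)$ in which each $N_z$ is feasible for $Q_z$, where
$$Q_O=O\cap(\hat X_0\setminus\hat X_S),\qquad Q_{zO}=N_z\cap O .$$

A pruning yields such a family. Let $N_z$ contain $s'$ whenever $ws'\in\mathcal D$ for some $w$ with cell word $z$. Then $Q_z$ is exactly the set of last states of the members of $\mathcal D$ with cell word $z$.

Conversely, a family yields a pruning. Start from the non-secret initial states, and extend each history with cell word $z$ by all states of $N_z$. By induction, the members with cell word $z$ end in $Q_z$, so (1) holds.

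Let the flag $e\in\{0,1\}$ record whether a history has visited an exposed state. By the two constructions, we may minimize, over families and steerings, the weight of the histories of length $n$ with $e=1$ or $Q_z\ne\emptyset$.

*Steerings.* For a fixed family, this terminal condition depends only on $(z,e)$. Backward induction gives an optimal steering in which $m_w$ depends only on $(z,s_k,e)$ and is a vertex of one of the polytopes that form $\mathcal M(s_k)$. A vertex has at most one coordinate strictly between its bounds. Its entries are therefore multiples of $1/\Delta$, where $\Delta$ is a common denominator of $\delta$ and the transition probabilities.

A *rule* $m$ chooses, for every pair $(s,e)$, a vector $m_{s,e}\in\mathcal M(s)$ whose entries are multiples of $1/\Delta$. It suffices to choose one rule for each cell word.

*Recursion.* Let $\mu$ be a weight vector on pairs $(s,e)$. Let $\mu^{m,O}$ result from propagating $\mu$ for one step under the rule $m$, updating the flag, and retaining the states in $O$. Define
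$$\Phi_n(\mu,Q)=\sum_{s,e}\mu(s,e)\,\mathbf 1[e=1\text{ or }Q\ne\emptyset],$$
$$\Phi_k(\mu,Q)=\min_{N,\,m}\ \sum_{O\in\mathcal P}\Phi_{k+1}(\mu^{m,O},N\cap O),$$
where $N$ is feasible for $Q$ and $m$ is a rule. The choices made below distinct extensions $zO$ of a cell word are independent. Hence the required minimum is $\Phi_0(\mu_0,Q_{O_0})$, where $O_0$ is the cell of $s_0$ and $\mu_0$ is the unit mass at $s_0$ with its flag.

A depth-first evaluation has depth $n$. Each level stores a set, a rule, a weight vector and partial results. All weights and values are multiples of $\Delta^{-n}$ in $[0,1]$, so polynomial space suffices. ∎

### Proof of Lemma 5.1

We use the following consequence of the main theorem of Ben-Sasson and Viola [12]. For each language in NEXP, a polynomial-time algorithm maps an instance to a Boolean circuit $\psi$ and maps $q_1,\dots,q_t:\{0,1\}^r\to\{0,1\}^r$ with these properties.

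- Each output bit of each $q_j$ is a constant, an input bit, or a negated input bit.
- For a member, some $\pi:\{0,1\}^r\to\{0,1\}$ satisfies $\psi(\pi(q_1(z)),\dots,\pi(q_t(z)))=1$ for all $z$.
- For a non-member, every $\pi$ satisfies this for at most half of the $z$.

In particular, each $q_j$ is affine over $\mathbb F_2$.

*Step 1: making the queries surjective.* Let $\mathbb F$ be the smallest field of characteristic two with at least $r+2$ elements. Fix distinct nonzero $\alpha_0,\dots,\alpha_r\in\mathbb F$. Choose $\gamma_0,\dots,\gamma_r$ such that $g(0)=\sum_i\gamma_ig(\alpha_i)$ for every polynomial $g$ of degree at most $r$. For a table $\Pi:\mathbb F^r\to\mathbb F$ and a vector $v\in\mathbb F^r$, define
$$\pi_v(u)=\mathbf 1\Big[\sum_i\gamma_i\Pi(u+\alpha_iv)=1\Big],\qquad u\in\{0,1\}^r .$$
A new verifier draws $\omega=(z,v)$ uniformly and runs the old test on $\pi_v$ with randomness $z$.

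If $\Pi$ is the multilinear extension of $\pi$, then $\pi_v=\pi$ for all $v$. So for a member, some table is always accepted. For a non-member, conditioning on $v$ shows that every table is rejected with probability at least $1/2$.

Choose a basis of $\mathbb F$ over $\mathbb F_2$, so that $\omega\in\mathbb F_2^N$ and $\mathbb F^r=\mathbb F_2^d$. Each query map $\omega\mapsto q_j(z)+\alpha_iv$ is affine and surjective. It therefore consists of the first $d$ coordinates of an invertible affine map of $\mathbb F_2^N$. Gaussian elimination writes that map as $E_1\circ\dots\circ E_\ell$ with $\ell=O(N^2)$. Each $E_k$ changes one coordinate, by adding to it either another coordinate or the constant 1.

*Step 2: the formula.* The universal variables are $x=(\omega,x_{N+1})$. For each bit of a table entry, introduce an existential variable with dependency set $[1;d]$. Candidates for these variables correspond exactly to tables $\Pi$.

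For each query and each such variable $g^0$, introduce fresh variables $g^1,\dots,g^\ell$ with dependency set $[1;N]$. If $E_k$ changes coordinate $i$, also introduce $\tilde g^k$ with dependency set $[1;N+1]\setminus\{i\}$, and impose
$$x_{N+1}=\omega_i\ \Rightarrow\ \tilde g^k=g^{k-1},\qquad\qquad x_{N+1}=(E_k\omega)_i\ \Rightarrow\ \tilde g^k=g^k.\tag{5}$$
The decision of the new verifier is a polynomial-size circuit of fan-in two in the queried bits. Feed it the variables $g^\ell$, and give each gate an existential variable with dependency set $[1;N]$. Impose the gate equations, and require the output to be 1. Each of these constraints is a conjunction of a constant number of clauses of the permitted form.

*Step 3: correctness.* For a member, use an always accepted table and put $g^k=g^{k-1}\circ E_k$. Let $\tilde g^k$ be $g^{k-1}$ with $x_{N+1}$ substituted for $\omega_i$, and evaluate the gates correctly. Then all constraints hold for all $x$.

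For a non-member, fix any candidate. The points $(E_k\omega,(E_k\omega)_i)$ and $(\omega,(E_k\omega)_i)$ differ at most in coordinate $i$, so $\tilde g^k$ agrees on them. If the first constraint in (5) holds at the first point and the second holds at the second, then
$$g^k(\omega)=g^{k-1}(E_k\omega).\tag{6}$$
For uniform $\omega$, each of the two points is uniform on a half of $\{0,1\}^{N+1}$. So the probability that (6) fails is at most twice the sum of the failure probabilities of the constraints (5) under uniform $x$.

If (6) holds at $E_{k+1}\circ\dots\circ E_\ell(\omega)$ for every $k$, then $g^\ell(\omega)$ is the queried bit of $\Pi$. Each of these points is uniform. If all queried bits are correct and all circuit constraints hold at $\omega$, the verifier accepts. A union bound gives
$$\tfrac12\le\mathbb P(\text{the verifier rejects }\Pi)\le2\sum_{C}\mathbb P_x(\text{clause }C\text{ is false}).$$
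Hence some clause is false with probability at least $1/(4c)$. ∎

### Proof of Proposition 5.2

Every state will have a *level* $i\in[0;K]$ and the output $y_i$. Levels that differ by at most one are $\varepsilon$-close, whereas levels $0$ and $K$ are not $\varepsilon'$-close. We use no other property of the bridge.

*Step 1: tests and probes.* For a clause $C$, let $Z_C\subseteq\{0,1\}^L$ be the nonempty subcube on which all its universal literals are false. For an existential variable $\rho$, an amplitude $t\in[0;K]$ and a point $x\in\{0,1\}^L$, define the word $v^{\rho,t}(x)\in[0;K]^L$ by
$$v^{\rho,t}(x)_i=\begin{cases}Kx_i,&i\in H_\rho,\\ tx_i,&i\notin H_\rho.\end{cases}$$

A *probe* is an existential variable or a clause. It has *allowed words* and *answers*.

- The probe $\rho$ allows the words in $[0;K]^L$ whose entries on $H_\rho$ lie in $\{0,K\}$. Its answers are the two values of $\rho$.
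- The probe $C$ allows the words $Kx$ with $x\in Z_C$. Its answers are the assignments to the existential variables of $C$ that make some existential literal of $C$ true. There are between one and seven of them.

There are two kinds of *tests*. Each concerns one variable $\rho$.

- The test $(\rho,t)$, for $t\in[1;K]$, draws $x$ uniformly from $\{0,1\}^L$ and displays $v^{\rho,t}(x)$. It uses the probe $\rho$.
- The test $(\rho,C)$, for $\rho$ occurring in $C$, draws $x$ uniformly from $Z_C$ and displays $Kx$. It uses the probes $\rho$ and $C$.

Let $J$ be the number of tests. It is at least $K+1$, at least the number of probes, and at most $K\cdot\mathrm{poly}(|\varphi|)$. Set
$$\sigma=\frac1{4cJ},\qquad B=8b^2,\qquad M=\frac{B^2}{\sigma}.$$
Choose a prime $P\in[4bB^2M,\,8bB^2M]$ and a set $I\subset\mathbb F_P$ of size $\lfloor P/b\rfloor$. Then $1/(2b)\le|I|/P\le1/b$. Identify the tests with distinct elements of $\mathbb F_P$. With $p=\lceil2\log_2P\rceil$, encode the pairs in $\mathbb F_P^2$ injectively by words in $\{0,K\}^p$. Finally put
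$$n=M(L+p+2)+p,\qquad\delta=\frac1{nP^2}.$$
The horizon satisfies the stated bound.

*Step 2: the Markov chain.* The chain has two disjoint parts, each with one initial state of level 0. The initial state of the first part is the only secret state. The second part carries a register $r\in\mathbb F_P$, initially zero. Both parts run $M$ rounds and then a final phase. All draws in the table are uniform.

| Phase (steps) | Secret part | Non-secret part |
|---|---|---|
| Select (1) | Draw a test $\tau$; emit 0. | Draw a probe; emit 0. |
| Display ($L$) | Emit the word of $\tau$. | Draw and emit an allowed word. |
| Commit (1) | Emit $K$. | If the probe has $d$ answers, adopt each with probability $\delta/(d-\frac12)$ and emit $K$. With the remaining probability, enter an absorbing sink of level 0. |
| Announce ($p$) | Draw $\alpha\in\mathbb F_P$; emit the code of $(\tau,\alpha)$. | Draw $\alpha\in\mathbb F_P$ and a test $\tau$ that uses the probe; emit the code of $(\tau,\alpha)$. Add $\alpha g$ to $r$, where $g\in\{0,1\}$ is the value that the answer gives to the variable of $\tau$. |
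| Final ($p$) | Draw $(\alpha,\alpha')\in\mathbb F_P^2$; emit its code. | Draw $(\alpha,\alpha')$ subject to $\alpha r+\alpha'\in I$; emit its code. |

States at time $n$ are absorbing. Given the test or probe, the letters in the display phase are independent, so the displayed word need not be stored. A state holds only the time, the level, the test or probe, the answer, the register, and the pair being emitted. The chain can therefore be constructed in polynomial time.

Prunings of this chain have three properties.

- **(P1)** Outside the commit phase, a pruning keeps every positive-probability extension of each of its members. Such transitions have probability at least $P^{-2}>\delta$.
- **(P2)** In the commit phase, a pruning keeps at least one answer, since $d\delta/(d-\frac12)>\delta$.
- **(P3)** A pruning may keep exactly one answer, chosen as any function of the history, since $(d-1)\delta/(d-\frac12)<\delta$.

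*Step 3: $\varphi$ is true.* Let $f$ satisfy $\varphi$ everywhere. Let $\mathcal D$ consist of the positive-probability non-secret histories in which every adopted answer obeys the following rules.

- For the probe $\rho$ and the word $v$, the answer is $f_\rho$ evaluated at $(v_i/K)_{i\in H_\rho}$.
- For the probe $C$ and the word $Kx$, the answer is $(f_\rho(x))_{\rho\in C}$. This is an answer of $C$, because $f$ satisfies $C$ and $x\in Z_C$.

By (P3), $\mathcal D$ is a pruning.

Suppose that $w'\in\mathcal D$ is $\varepsilon'$-close to a secret trajectory $w$ up to time $n$. Their levels agree whenever both lie in $\{0,K\}$. Hence $w'$ never enters the sink, and it emits the same codes as $w$. In each round its probe is therefore one used by the test of $w$.

Let $\rho$ be the variable of that test and $x$ the point drawn. If the probe is $\rho$, the two displayed words agree on $H_\rho$. If it is a clause, they agree everywhere. In both cases $w'$ adds $\alpha f_\rho(x)$ to its register.

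The final register of $w'$ thus equals a value $r^*$ determined by the first $M$ rounds of $w$. So $w$ is covered only if its final pair satisfies $\alpha r^*+\alpha'\in I$. This event has probability $|I|/P\le1/b$. The weight of a history under any steering is at most its probability, and so $V(\varepsilon')\le1/b$.

*Step 4: $\varphi$ is robustly false.* Fix any pruning $\mathcal D$. By (P2), we may designate one kept answer for each member of $\mathcal D$ that is about to commit. Run the secret part with its own probabilities. We maintain an ordered list of at most $B$ members of $\mathcal D$, each of which has stayed within one level of the secret trajectory. Initially the list contains only the non-secret initial state.

Suppose that a round has test $\tau$, variable $\rho$, point $x$, displayed word $v$ and scalar $\alpha$. Extend every listed history by the probe $\rho$, the word $v$, the designated answer, and the code of $(\tau,\alpha)$. For the first listed history, also form an *alternative* extension. It has the same code and uses

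- the probe $\rho$, the word $v^{\rho,t-1}(x)$ and the designated answer, if $\tau=(\rho,t)$;
- the probe $C$, the word $v$ and the designated answer, if $\tau=(\rho,C)$.

All these extensions belong to $\mathcal D$ by (P1) and (P2), and they stay within one level of the secret trajectory. The round *splits* if the two extensions of the first history give different values to $\rho$. In that case we append the alternative to the list, unless the list already has $B$ members.

*Claim: given the earlier rounds, a round splits with probability at least $\sigma$.*

The earlier rounds determine the first listed history. Let $G_\rho(v)$ and $G_C(v)$ be its designated answers in the coming round, as functions of the probe and the word. Put $f_\rho(x)=G_\rho(v^{\rho,0}(x))$. This depends only on the coordinates in $H_\rho$, so $f$ is a solution candidate. It therefore falsifies some clause at each of at least $2^L/(4c)$ points.

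Let $x$ be such a point and $C$ such a clause. Then $x\in Z_C$, and the answer $G_C(Kx)$ differs from $f(x)$ at some variable $\rho$ of $C$. Since $v^{\rho,K}(x)=Kx$, consecutive terms of
$$G_\rho(v^{\rho,0}(x)),\ G_\rho(v^{\rho,1}(x)),\ \dots,\ G_\rho(v^{\rho,K}(x)),\ G_C(Kx)(\rho)$$
are exactly the values compared by the tests $(\rho,1),\dots,(\rho,K),(\rho,C)$. The first and last terms differ, so one of these tests splits at $x$. That test and that point are drawn with probability at least $2^{-L}/J$. Summing over $x$ proves the claim.

We now bound three ways in which the list can fail to provide a witness.

1. *The list stays short.* Divide the rounds into $B$ blocks of $B/\sigma$ rounds. By the claim, a given block has no split with probability at most $\exp(-B)$. The final list thus has fewer than $B$ members with probability at most $B\exp(-B)\le1/B\le1/(4b)$.

2. *Two registers collide.* Suppose that the listed registers are distinct before a round. The new registers have the form $r+\alpha g$ for distinct pairs $(r,g)$, and these pairs are determined before $\alpha$ is drawn. Two distinct pairs give the same value for at most one $\alpha$. The probability of a collision in any of the rounds is therefore at most $MB^2/P\le1/(4b)$.

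3. *No register passes the final phase.* Given $B$ distinct registers $r_1,\dots,r_B$, the values $\alpha r_i+\alpha'$ are uniform and pairwise independent. By Chebyshev's inequality, the probability that none lies in $I$ is at most $P/(B|I|)\le2b/B=1/(4b)$.

If none of these failures occurs, some listed history can emit the final code of the secret trajectory. This extension lies in $\mathcal D$ by (P1). So the secret trajectory fails to be $\varepsilon$-covered with probability at most $3/(4b)$.

Every steering has total weight $(1-\delta)^n\ge1-P^{-2}\ge1-1/(4b)$, and it gives each history at most its probability. The covered weight is thus at least $1-1/b$. Since $\mathcal D$ was arbitrary, $V(\varepsilon)\ge1-1/b$. ∎

### Proof of Corollary 5.6

A policy acts independently on histories from secret and from non-secret initial states. On the latter, only the set $\mathcal D$ of positive-probability histories matters. This set satisfies (1) with $\delta=0$ and with "for some $\hat u$" in place of "for all $\hat u$". Conversely, a pruning in this modified sense contains all positive-probability non-secret histories of a policy that selects those inputs.

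For fixed $\mathcal D$, the best behavior on secret histories is deterministic by backward induction, so it is a steering with $\delta=0$. Hence $W$ is given by (2) with these modifications.

The proofs in Section IV apply once feasibility is modified in the same way: for each $s\in Q$, some input must give $N$ probability one.

For hardness, let the input determine the answer in the commit phase, through a map from seven inputs onto the answers of the probe. All other transitions ignore the input. Properties (P1)–(P3) still hold, and Steps 3 and 4 use nothing else about prunings. ∎
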